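# Universality and Acceleration Beyond the Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal accelerated methods, from AcceleGrad onwards, receive a convex set $\mathcal K$ containing a minimizer, and their Euclidean guarantees depend on $\mathcal K$ only through its diameter. We give a universal method that exploits the shape of $\mathcal K$ and continues to do so when the gradients are noisy. It uses no function values and does not know the smoothness or the noise level. For every $\mathcal K$ it attains the best known universal rate, and for $\ell_p$ balls with $p<2$, ellipsoids with decaying axes and sets of small Gaussian width it can be polynomially faster. For example, on the unit $\ell_1$ ball in any dimension, with $T$ gradients of variance $\sigma^2$, its expected error is

$$O\Big(\frac{\beta}{T^3}+\frac{(\beta\sigma^2)^{1/3}}{T}+\frac{\sigma}{\sqrt T}\Big)\qquad\text{and}\qquad O\Big(\frac GT+\sqrt{\frac{G\sigma}{T}}+\frac{\sigma}{\sqrt T}\Big)$$

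for $\beta$-smooth and $G$-Lipschitz objectives, respectively. The method linearly couples an averaged iterate with the centroid of a log-concave distribution.

## 1 Introduction

The accelerated method of Nesterov (1983) needs the smoothness constant of the objective, and its stochastic version (Lan, 2012) also needs the noise level. A method that does without such knowledge is called *universal* (Nesterov, 2015).

Levy, Yurtsever and Cevher (2018) showed that universality, acceleration and tolerance to noise are compatible. Their method, AcceleGrad, is given a convex set $\mathcal K$ of diameter $D$ that contains a minimizer. Its error is $O\big((DG+\beta D^2\log(\beta D/G))/T^2\big)$ for $\beta$-smooth objectives, and $O(GD\sqrt{\log T/T})$ for Lipschitz objectives with exact or noisy gradients bounded by $G$. Kavis et al. (2019) and Rodomanov et al. (2024) sharpened these guarantees to

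$$O\Big(\frac{LD^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{\sigma D}{\sqrt T}\Big)\tag{1}$$

for $\nu$-Hölder gradients with constant $L$ and noise of variance $\sigma^2$.

The rate (1) is optimal on a high-dimensional Euclidean ball. On other sets it need not be. Martínez-Rubio et al. (2026) recently obtained $\tilde O(1/T^3)$ for smooth objectives on the $\ell_1$ ball. However, their method takes $L$ and $\nu$ as inputs and relies on exact function values, exact gradients and a line search. It is therefore natural to ask whether the faster rates are compatible with universality and noise. We show that they are.

We describe $\mathcal K$ by a sequence of effective radii $D=R_1\ge R_2\ge\dots$ (Definition 2.2). For the unit $\ell_1$ ball, $R_k=2/\sqrt k$. Our contributions are the following.

- Our main result (Theorem 4.1) is a single method, CentroGrad, whose expected error is
$$O\Big(\min_{1\le k\le T}\Big\{\frac{LR_k^{1+\nu}}{T^{(1+3\nu)/2}}+\sigma D\sqrt{\frac kT}\Big\}\Big).$$
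It is not given $L$, $\nu$, $\sigma$ or the best $k$. The bound hides no logarithm and no dependence on the dimension. The choice $k=1$ recovers (1), and hence all three guarantees of AcceleGrad.
- When $R_k$ decays polynomially, the bound improves on (1) whenever the first term of (1) is much larger than the second. To our knowledge, it is the first dimension-free guarantee of this kind with noisy gradients.
- With exact gradients, the same method is optimal among deterministic methods on high-dimensional $\ell_p$ balls, $1\le p\le2$, and on ellipsoids with polynomially decaying axes (Theorem 3.1 and Proposition 3.2).

These are statements about the number of oracle calls. Each step uses the mean and a second moment of a log-concave density, which we assume are computed exactly. We have not optimized the constants, which are large.

Technically, we replace the mirror step of linear coupling (Allen-Zhu and Orecchia, 2017) by exponential weights with a log-concave prior. A step that would change the distribution too much is damped. It then acts as a cutting-plane step, and there can be only $O(k)$ of those. A walk over the values of $k$ finds the balance between curvature and noise.

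Section 2 gives the setting. Section 3 presents the method and its offline guarantee, Section 4 treats noisy gradients, and Section 5 concludes.

**Related Work:** Other universal stochastic methods are given by Cutkosky (2019) and Zhao et al. (2025). Kreisler et al. (2024) and Ji and Lan (2026) treat unbounded domains. Antonakopoulos et al. (2022) use non-Euclidean constants, so their bounds are not directly comparable with ours. The smooth term in all of these works decays at best as $T^{-2}$.

Guzmán (2015) asked whether a small feasible set permits faster rates. For exact oracles this was answered by Ouyang (2026) for quadratics on the $\ell_1$ ball. Up to logarithms, it was answered by Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) for Lipschitz objectives, and by Martínez-Rubio et al. (2026) for Hölder smooth ones; see also Loginov et al. (2026). Together with (1), these are the closest results to ours. Cutting-plane methods with noisy gradients were studied by Feldman et al. (2017) and Marsden et al. (2025), with bounds that depend on the dimension.

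We borrow several tools. Querying centroids goes back to Levin (1965) and Newman (1965). For continuous exponential weights and their analysis against a comparator distribution, see Hazan et al. (2007) and van der Hoeven et al. (2018). Our surrogate loss is a Huber version of the one in MetaGrad (van Erven and Koolen, 2016). The damped averaging follows Carmon et al. (2022). Measuring curvature by a gradient difference along the step follows Rodomanov et al. (2024). The prior used for Gaussian width is the one that appears in universal coding (Mourtada, 2023).

## 2 Setting and Preliminaries

We are given a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter $D>0$ and a point $x_0\in\mathcal K$. We minimize a convex function $f$ over $\mathcal K$. Let $x^*$ be a minimizer and let $\delta(x)=f(x)-f(x^*)$. The setting of Levy et al. (2018) is the case in which $x^*$ is also a global minimizer. We write $\nabla f$ for a fixed selection of subgradients.

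**Definition 2.1 (Hölder smoothness).** For $\nu\in[0,1]$, the function $f$ is $(L,\nu)$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\mathcal K$.

A convex $\beta$-smooth function on $\mathbb R^d$ is $(\beta,1)$-smooth, and a $G$-Lipschitz one is $(2G,0)$-smooth.

The next definition measures how precisely a point of $\mathcal K$ can be located with $k$ nats of information.

**Definition 2.2 (Profile).** Let $q\ge1$ be an integer. A *profile of order $q$* for $\mathcal K$ consists of numbers $D=R_1\ge R_2\ge\dots$, with $k^qR_k$ nondecreasing, and log-concave densities $P_1,P_2,\dots$ on $\mathbb R^d$, with the following property. For every $k$ and every $u\in\mathcal K$ there is a distribution $Q$ with

$$\operatorname{mean}(Q)=u,\qquad \operatorname{Cov}(Q)\preceq \frac{R_k^2}{k}I,\qquad \mathrm{KL}(Q\|P_k)\le k .$$

A profile depends on $\mathcal K$ only. The following ones are explicit (proof in Appendix C).

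**Lemma 2.1.** *The following radii belong to profiles, of order $1$ in (a)–(c) and of order $\lceil\alpha\rceil$ in (d).*

*(a) $R_k=D$, for every $\mathcal K$.*

*(b) $R_k=\min\{D,\,2rk^{1/2-1/p}\}$, if $\mathcal K$ lies in an $\ell_p$ ball of radius $r$, where $1\le p\le 2$.*

*(c) $R_k=\min\{D,\,3w/\sqrt k\}$, where $w=\mathbb E\max_{u\in\mathcal K}\theta\cdot u$, with $\theta\sim N(0,I)$, is the Gaussian width.*

*(d) $R_k=\min\{D,\,C_\alpha rk^{-\alpha}\}$, if $\mathcal K$ lies in an ellipsoid with semi-axes $ri^{-\alpha}$, $i=1,\dots,d$. Here $\alpha>0$ and $C_\alpha$ depends only on $\alpha$.*

**Notation:** The norm $\|\cdot\|$ is Euclidean, $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and $[t]_+=\max\{t,0\}$. We use the seminorm

$$|v|_{\mathcal K}=\max_{x,y\in\mathcal K}v\cdot(x-y)\le D\|v\|.$$

The symbol $\lesssim$ hides a factor that depends only on $q$. We fix $\kappa=10^{-3}$, $C_1=5/\kappa^2$, $C_2=200/\kappa^4$ and $\mu=2q+2$. Finally, let

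$$\psi(t)=\begin{cases}t^2&|t|\le1/4\\ |t|/2-1/16&|t|>1/4\end{cases}\qquad\text{and}\qquad\varphi(t)=t+\psi(t).$$

The function $\psi$ is even, convex and $\frac12$-Lipschitz, and $\psi(t)\le t^2$. The derivative $\varphi'$ is $2$-Lipschitz and takes values in $[\frac12,\frac32]$.

## 3 Offline Setting

In this section the oracle returns exact gradients. The method is stated in the form that is also used with noise, which is why it repeats some queries.

Its state is a point $y\in\mathcal K$, a total weight $A\ge0$ and a log-concave density $P$. One step proposes a new state and reports two costs, $\omega$ for curvature and $\hat e$ for noise.

---

**Algorithm 1: Step**

**Input:** state $(y,A,P)$, weight $a>0$, temperature $s>0$, resolution $\rho>0$.

1. Set $c=\operatorname{mean}(P)$, $z=\Pi_{\mathcal K}(c)$, $\tau=a/(A+a)$ and $x=\tau z+(1-\tau)y$. Query a gradient $g$ at $x$.
2. Set $z^+=\Pi_{\mathcal K}\big(c-2\rho^2\frac as g\big)$ and $y^+=\tau z^++(1-\tau)y$. Query a gradient $g^+$ at $y^+$. Then query $x$ and $y^+$ again, obtaining $\tilde g$ and $\tilde g^+$.
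3. Define
$$\ell(u)=\frac as\,g\cdot(z^+-y^+)+\frac{(c-z^+)\cdot(u-z^+)}{2\rho^2},\qquad \gamma=\frac{\kappa}{\max\{\kappa,(\mathbb E_P\ell^2)^{1/2}\}} .$$
The step is *damped* if $\gamma<1$.
4. Propose the state
$$A'=A+\frac{\gamma a}2,\qquad y'=\frac{(1-\gamma)Ay+\gamma(A+a/2)y^+}{A'},\qquad P'\propto P\,e^{-\varphi(\gamma\ell)}.$$
5. Report $\hat e=a\big(|g-\tilde g|_{\mathcal K}+|g^+-\tilde g^+|_{\mathcal K}\big)$ and
$$\omega=\Big[\tfrac32a\,[(g^+-g)\cdot(z^+-z)]_+-\frac{s\|z^+-z\|^2}{4\rho^2}\Big]_+ .$$

---

All queries lie in $\mathcal K$, and $P'$ is log-concave because $\varphi$ is convex.

We use only a subsequence of the profile. Let $k_0=1$, and let $k_{j+1}$ be the least $k\ge4k_j$ with $R_k\le R_{k_j}/2$, if one exists. We call $j$ a *level*. If $j$ is the last level with $k_j\le k$, then either $k<4k_j$ or $R_k>R_{k_j}/2$. In both cases

$$R_{k_j}\le4^qR_k.\tag{2}$$

A run maintains a level $j$ and an error estimate $\varepsilon$. It moves up when curvature costs too much and down when noise does. Every move doubles $\varepsilon$.

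---

**Algorithm 2: Run$(n,m)$**

**Input:** integers $n,m\ge1$, an estimate $\varepsilon>0$, and a level $j\le J:=\max\{i:k_i\le n/(2C_2m)\}$.

The move **Up** is $(\varepsilon,j)\leftarrow(2\varepsilon,\min\{j+1,J\})$. The move **Down** is $(\varepsilon,j)\leftarrow(2\varepsilon,\max\{j-1,0\})$. The quantities
$$k=k_j,\qquad b=n^2\varepsilon,\qquad s=b/k,\qquad\rho=R_k/\sqrt k$$
always refer to the current $(\varepsilon,j)$.

Set $(y,A,P)=(x_0,0,P_k)$, $a=1$ and $W=0$, and open an *epoch*. Repeat at most $2n$ times:

1. Perform a Step and set $W\leftarrow(W^2+\hat e^2)^{1/2}$.
2. Consider the steps of the current epoch, including this one. If their costs $\omega$ sum to more than $b$, move Up. Otherwise, if more than $C_2k$ of them are damped, move Down.
3. While $W>b/\sqrt k$, move Down.
4. If any move was made, *discard* the proposal, reset $P\leftarrow P_k$ and open a new epoch. Otherwise *accept* the proposal, and if it is undamped set $a\leftarrow a+1$.
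5. If $a=n+1$, stop. The run *succeeds* and returns $y$.

If the loop ends without success, the run *fails*. In both cases it passes on its final $(\varepsilon,j)$.

---

The full method produces two candidates. The first is good when the best $k$ is small, and the second when it is large.

---

**Algorithm 3: CentroGrad**

**Input:** number of queries $T$, and the set $\mathcal K$ with a profile.

1. Query $g_0$ at $x_0$ and take $y_0\in\arg\min_{u\in\mathcal K}g_0\cdot u$. If $T<512$, output $y_0$. Let $N$ be the largest power of $4$ with $N\le T/32$. If $\sqrt N<2C_2(\mu+1)\log_2N$, output $y_0$.
2. Let $\bar g_0$ be the average of $N$ queries at $y_0$, and let $\varepsilon_0=|\bar g_0-g_0|_{\mathcal K}$. If $\varepsilon_0=0$, output $y_0$.
3. From $(\varepsilon,j)=(\varepsilon_0/N^{\mu+1},0)$, perform Run$(N,(\mu+1)\log_2N)$. Let $y^{\rm I}$ be the returned point, or $y_0$ if the run fails.
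4. Again from $(\varepsilon_0/N^{\mu+1},0)$, perform Run$(n,3\mu+4)$ for $n=\sqrt N,2\sqrt N,4\sqrt N,\dots,N$. Between runs keep $j$ and divide $\varepsilon$ by $2^{\mu+2}$. Let $y^{\rm II}$ be the point returned by the last successful run, or $y_0$ if all fail.
5. Start from the segment $[u,v]=[y^{\rm I},y^{\rm II}]$. In round $t=1,\dots,\mu\log_2N+1$, let $\bar g$ be the average of $\lceil N/t^2\rceil$ queries at the midpoint. Select $u$ if $\bar g\cdot(v-u)\ge0$, and $v$ otherwise. Keep the half of the segment that contains the selected endpoint.

**Output:** $\bar y_T$, the endpoint selected in the last round.

---

The number of queries is at most $(N+1)+8N+16N+3N\le T$.

**Theorem 3.1.** *Let $f$ be convex and $(L,\nu)$-smooth. With exact gradients, Algorithm 3 ensures*

$$f(\bar y_T)-\min_{\mathcal K}f\lesssim\frac{LR_T^{1+\nu}}{T^{(1+3\nu)/2}}.$$

With Lemma 2.1 this gives the following rates.

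| Set $\mathcal K$ | $G$-Lipschitz | $\beta$-smooth |
|---|---|---|
| diameter $D$ | $GD/\sqrt T$ | $\beta D^2/T^2$ |
| $\ell_p$ ball of radius $r$, $1\le p\le2$ | $Gr/T^{1/p}$ | $\beta r^2/T^{1+2/p}$ |
| Gaussian width $w$ | $Gw/T$ | $\beta w^2/T^3$ |
| ellipsoid with semi-axes $ri^{-\alpha}$ | $Gr/T^{1/2+\alpha}$ | $\beta r^2/T^{2+2\alpha}$ |

**Remark:** The exponents in the second row are those of the 2026 works cited above. Bullins et al. (2026) obtain the Lipschitz exponent of the last row for Sobolev balls with $\alpha\le1/2$. Here one universal method attains all of these rates from gradients alone.

The second and fourth rows are optimal for deterministic methods when $d>T$. This follows from the standard resisting oracle (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015), which we recall in Appendix D.

**Proposition 3.2.** *Suppose $\mathcal K\supseteq[-\Delta,\Delta]^{T+1}\times\{0\}$. Every deterministic method making $T$ first-order queries has error at least $L\Delta^{1+\nu}/(64(T+1)^\nu)$ on some convex $(L,\nu)$-smooth function with a global minimizer in $\mathcal K$.*

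For the $\ell_p$ ball take $\Delta=r(T+1)^{-1/p}$, and for the ellipsoid take $\Delta=r(T+1)^{-\alpha-1/2}$.

### 3.1 Analysis of the Offline Case

Theorem 3.1 is the case $\sigma=\sigma_{\mathcal K}=0$, $k=T$ of Theorem 4.1, which is proved in full below. Here we outline the mechanism.

Let $Q$ be given by Definition 2.2 for $u=x^*$, and consider the potential

$$\Phi=A\,\delta(y)+s\,\mathrm{KL}(Q\|P).\tag{3}$$

Write $\Phi'$ for its value at the proposed state. The following is the noiseless case of Lemma A.1.

**Lemma 3.1.** *With exact gradients, $\Phi'-\Phi\le\omega-\frac{\kappa^2s}{8}\mathbf 1\{\gamma<1\}$.*

*Proof sketch of Theorem 3.1.* Suppose first that a run starts with $\varepsilon\ge48LR_k^{1+\nu}/n^{(1+3\nu)/2}$.

**(a) Curvature.** Since $s/\rho^2=b/R_k^2$, the negative term in $\omega$ is the one a Euclidean method would have on a set of diameter $R_k$. The usual calculation for Hölder gradients gives $\sum\omega\le b$.

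**(b) Damped steps.** The potential is nonnegative and starts at most at $sk=b$. Each damped step removes $\kappa^2b/(8k)$ from it, so there are $O(k)$ damped steps. Hence $k$ may be a constant fraction of $n$.

**(c) Final bound.** After $n$ undamped steps $A\ge n^2/4$, so $\delta(y)\le2b/A\le8\varepsilon$.

In general $\varepsilon$ starts too small, and each doubling may waste $O(k)$ steps. The shorter runs in line 4 of Algorithm 3 bring $\varepsilon$ to the right scale. If the longer runs still fail, then $\varepsilon$ has grown so much that the last successful run already has the required accuracy. ∎

## 4 Stochastic Setting

We now run the same algorithm with noisy gradients.

**Setup:** A query at $x$ returns $\nabla f(x)+\xi$. Conditionally on the past,

$$\mathbb E\,\xi=0,\qquad\mathbb E\|\xi\|^2\le\sigma^2,\qquad\mathbb E|\xi|_{\mathcal K}^2\le\sigma_{\mathcal K}^2 .$$

One may always take $\sigma_{\mathcal K}=\sigma D$, and a much smaller value may be valid. For example, $|\xi|_{\mathcal K}=2\|\xi\|_\infty$ on the unit $\ell_1$ ball. Define

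$$B(n,k)=\frac{LR_k^{1+\nu}}{n^{(1+3\nu)/2}}+\frac{\sigma R_k}{\sqrt n}+\sigma_{\mathcal K}\sqrt{\frac kn}.$$

**Theorem 4.1.** *Let $f$ be convex and $(L,\nu)$-smooth. For every $T\ge1$, Algorithm 3 makes at most $T$ noisy queries and ensures*

$$\mathbb E f(\bar y_T)-\min_{\mathcal K}f\lesssim\min_{1\le k\le T}B(T,k).$$

**Corollary 4.2.** *Let $\mathcal K$ lie in an $\ell_1$ ball of radius $r$. Up to an absolute constant, the expected error is at most*

$$\frac{\beta r^2}{T^3}+\frac{(\beta\sigma^2r^4)^{1/3}}{T}+\frac{\sigma r}{\sqrt T}\quad\text{if $f$ is $\beta$-smooth},\qquad\frac{Gr}T+r\sqrt{\frac{G\sigma}T}+\frac{\sigma r}{\sqrt T}\quad\text{if $f$ is $G$-Lipschitz}.$$

*Proof.* Use $R_k\le2r/\sqrt k$ and $\sigma_{\mathcal K}\le2\sigma r$. Take $k=(\beta r/\sigma)^{2/3}/T$ in the first case and $k=G/\sigma$ in the second, clipped to $[1,T]$ and rounded. ∎

**Remark:** For $\beta=r=1$ and $\sigma=T^{-2}$ the error is $O(T^{-7/3})$, whereas (1) gives $T^{-2}$. This is also better than what plain minibatching of a noiseless method would offer. An error of $n^{-3}+\sigma\sqrt{n/T}$ from $n$ batches is at best of order $T^{-15/7}$.

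The term $\sigma r/\sqrt T$ is unavoidable on the ball (Nemirovski and Yudin, 1983). So the smooth bound is optimal for $\sigma\ge\beta r/T^{3/2}$ and, in the sense of Proposition 3.2, for $\sigma\le\beta r/T^3$. We do not claim that the middle term is optimal between these two regimes.

The proof of Theorem 4.1 rests on the following properties of a run, proved in Appendix B.

**Lemma 4.1.** *Let Run$(n,m)$ start at $(\varepsilon,j)$ and end at $(\varepsilon',j')$. Fix a level $i\le J$. There are random variables $Z,E\ge0$ with $\mathbb EZ\lesssim\sigma_{\mathcal K}n^{3/2}$ and $\mathbb EE\lesssim B(n,k_i)$ such that:*

*(a) if the run succeeds, then $\delta(y)\le16C_1\varepsilon'+4Z/n^2$;*

*(b) if the run fails, then $\varepsilon'\ge2^m\varepsilon$;*

*(c) in both cases, $\varepsilon'2^{|j'-i|}\le\varepsilon2^{|j-i|}+E$.*

*Proof of Theorem 4.1.* Since $R_k\ge D/k^q$, for all $k\le n$ we have

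$$LD^{1+\nu}/n^{\mu}+\sigma_{\mathcal K}/\sqrt n\le B(n,k).\tag{4}$$

**(a) Initialization.** We have $g_0\cdot(y_0-x^*)\le0$, so convexity gives

$$\delta(y_0)\le(\nabla f(y_0)-g_0)\cdot(y_0-x^*).$$

Thus $\mathbb E\delta(y_0)\le LD^{1+\nu}+\sigma_{\mathcal K}$. If the algorithm stops in line 1, then $T\lesssim1$ and (4) proves the theorem.

Otherwise $N>T/128$, so $B(N,\min\{k,N\})\lesssim B(T,k)$ for all $k\le T$. It therefore suffices to fix $k\le N$, put $B=B(N,k)$, and prove $\mathbb E\delta(\bar y_T)\lesssim B$. Let $i$ be the last level with $k_i\le k$.

Let $Z_0=|(\bar g_0-\nabla f(y_0))\cdot(y_0-x^*)|$. Then

$$\delta(y_0)\le\varepsilon_0+Z_0,\qquad\mathbb EZ_0\le\sigma_{\mathcal K}/\sqrt N\le B,\qquad\mathbb E\varepsilon_0\le LD^{1+\nu}+2\sigma_{\mathcal K}.\tag{5}$$

The event $\varepsilon_0=0$ contributes at most $\mathbb EZ_0$ to the error, and we work on its complement. Since $2^i\le N$, (4) and (5) give

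$$\mathbb E\big[2^i\varepsilon_0/N^{\mu+1}\big]\le2B.\tag{6}$$

**(b) The case $k\le\sqrt N$.** By the test in line 1, the run of line 3 has $i\le J$. Let $\varepsilon'$ be its final estimate. Lemma 4.1(c), (2) and (6) give $\mathbb E\varepsilon'\lesssim B$. If the run fails, Lemma 4.1(b) gives $\varepsilon'\ge\varepsilon_0$. So, whether or not it succeeds,

$$\delta(y^{\rm I})\le16C_1\varepsilon'+4Z/N^2+Z_0 .$$

Hence $\mathbb E\delta(y^{\rm I})\lesssim B$.

**(c) The case $k>\sqrt N$.** Index the runs of line 4 by $l=0,\dots,I$. Here $n_l=2^l\sqrt N$, $2^I=\sqrt N$ and $m=3\mu+4$. Let $i_l$ be the last level with

$$k_{i_l}\le k^{(l)}:=\min\{k,\lfloor n_l/(2C_2m)\rfloor\}.$$

Line 1 ensures $k^{(l)}\ge1$, and so $k/k^{(l)}\lesssim N/n_l$. By (2) and the monotonicity of $k^qR_k$, we get $R_{k_{i_l}}\lesssim(N/n_l)^qR_k$. Consequently

$$B(n_l,k_{i_l})\lesssim2^{\mu(I-l)}B .$$

Let $X_l$ be the value of $\varepsilon2^{|j-i_l|}$ at the end of run $l$. Since $k_{j+1}\ge4k_j$, we have $0\le i_l-i_{l-1}\le1$. Apply Lemma 4.1 to run $l$ with the level $i_l$, and call the resulting variables $Z_l,E_l$. Part (c) gives

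$$X_l\le2^{-\mu-1}X_{l-1}+E_l\quad(l\ge1),\qquad X_0\le2^i\varepsilon_0/N^{\mu+1}+E_0 .$$

The final estimate $\varepsilon'$ of the last run therefore satisfies

$$\mathbb E\varepsilon'\le\mathbb EX_I\lesssim B+\sum_{l=0}^I2^{-(\mu+1)(I-l)}\,2^{\mu(I-l)}B\lesssim B .$$

A division by $2^{\mu+2}$ followed by a failed run multiplies $\varepsilon$ by at least $2^{2\mu+2}$. So the last successful run, if there is one, ends with an estimate at most $\varepsilon'$. If all runs fail, then $\varepsilon'\ge2^{(2\mu+2)I}\varepsilon_0/N^{\mu+1}=\varepsilon_0$. In both cases

$$\delta(y^{\rm II})\le16C_1\varepsilon'+\sum_{l=0}^I\frac{4Z_l}{n_l^2}+[\delta(y_0)-\varepsilon_0]_+ .$$

The last term has expectation at most $B$ by (5). The sum has expectation $\lesssim\sigma_{\mathcal K}N^{-1/4}\le\sigma_{\mathcal K}\sqrt{k/N}$. Hence $\mathbb E\delta(y^{\rm II})\lesssim B$.

**(d) Selection.** In round $t$ of line 5, let $\bar\xi$ be the averaged noise and let $\eta_t=|\bar\xi\cdot(v-u)|$. Since $v-u=2^{1-t}(y^{\rm II}-y^{\rm I})$,

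$$\sum_t\mathbb E\eta_t\le\sum_{t\ge1}\frac{2^{1-t}t\,\sigma_{\mathcal K}}{\sqrt N}=\frac{4\sigma_{\mathcal K}}{\sqrt N}.$$

By the subgradient inequality at the midpoint, every point of the discarded half has value at least $f(\frac{u+v}2)-\eta_t$. So round $t$ raises the minimum of $f$ over the segment by at most $\eta_t$.

In the last round $\|v-u\|\le D/N^\mu$. Every $x\in[u,v]$ satisfies $\bar g\cdot(\bar y_T-x)\le0$, and hence

$$f(\bar y_T)-f(x)\le(\nabla f(\bar y_T)-\bar g)\cdot(\bar y_T-x)\le L\|v-u\|^{1+\nu}+\eta_t .$$

With (4), this yields $\mathbb E\delta(\bar y_T)\le\mathbb E\min\{\delta(y^{\rm I}),\delta(y^{\rm II})\}+4B\lesssim B$. ∎

## 5 Conclusion and Future Work

The set $\mathcal K$ given to a universal method carries more useful information than its diameter. One method can use this information without knowing the smoothness or the noise, and it never does worse than (1) by more than a constant factor.

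Two questions remain open here. The first is the exact rate at intermediate noise levels, where we have no matching lower bound. The second is computational. We have not analyzed the replacement of the exact integrals by sampling, and we do not know whether steps as cheap as those of AcceleGrad can attain these rates.

## Appendix A. Analysis of One Step

**Lemma A.1.** *Consider Algorithm 1. Let $Q$ have mean $x^*$, covariance at most $\rho^2I$, and $\mathrm{KL}(Q\|P)<\infty$. Define $\Phi$ by (3). There is a random variable $\zeta$ with $\mathbb E\zeta\le0$ and $\mathbb E\zeta^2\lesssim a^2\sigma_{\mathcal K}^2$, conditionally on the history before the step, such that*

$$\Phi'-\Phi\le\omega+\frac{C_1\hat e^2}{s}+\zeta-\frac{\kappa^2s}8\mathbf 1\{\gamma<1\},\tag{7}$$

$$0\le s+\frac{C_1\hat e}2+\zeta.\tag{8}$$

We will use (7) for accepted steps and (8) for discarded ones. The same $\zeta$ appears in both, so the decision to discard does not bias the sum of the $\zeta$'s.

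The proof needs the following lemma, which is proved in Section A.1.

**Lemma A.2.** *Let $Y$ be a real random variable that is log-concave or constant, with $\mathbb EY^2\le\kappa^2$. Then $\log\mathbb Ee^{-\varphi(Y)}\le-\mathbb EY-\frac14\mathbb EY^2$.*

*Proof of Lemma A.1.* Let $\xi=g-\nabla f(x)$ and $\xi^+=g^+-\nabla f(y^+)$. Put

$$e=a\big(|\xi|_{\mathcal K}+|\xi^+|_{\mathcal K}\big),\qquad\chi=[(\nabla f(y^+)-g)\cdot(z^+-z)]_+,\qquad\hat\chi=[(g^+-g)\cdot(z^+-z)]_+ .$$

**(a) The divergence.** Let $\Delta_{\rm KL}=\mathrm{KL}(Q\|P')-\mathrm{KL}(Q\|P)$. By the definition of $P'$,

$$\Delta_{\rm KL}=\mathbb E_Q\varphi(\gamma\ell)+\log\mathbb E_P\exp(-\varphi(\gamma\ell)).$$

Since $\varphi'$ is $2$-Lipschitz,

$$\mathbb E_Q\varphi(\gamma\ell)\le\varphi(\gamma\ell(x^*))+\gamma^2\operatorname{Var}_Q\ell\le\varphi(\gamma\ell(x^*))+\frac{\gamma\|c-z^+\|^2}{4\rho^2}.$$

Under $P$, the variable $\gamma\ell$ is log-concave or constant. Its second moment is at most $\kappa^2$, with equality if the step is damped. Its mean is $\gamma\ell(c)$. So Lemma A.2 gives

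$$\log\mathbb E_P\exp(-\varphi(\gamma\ell))\le-\frac{\gamma a}sg\cdot(z^+-y^+)-\frac{\gamma\|c-z^+\|^2}{2\rho^2}-\frac{\kappa^2}4\mathbf 1\{\gamma<1\}.$$

The optimality condition for $z^+$ is $(c-2\rho^2\frac asg-z^+)\cdot(x^*-z^+)\le0$. It implies $\ell(x^*)\le\frac asg\cdot(x^*-y^+)$. Also $\|z-z^+\|\le\|c-z^+\|$, because $z=\Pi_{\mathcal K}(c)$ and $z^+\in\mathcal K$. As $\varphi$ is increasing,

$$s\Delta_{\rm KL}\le s\varphi\Big(\frac{\gamma a}sg\cdot(x^*-y^+)\Big)-\gamma a\,g\cdot(z^+-y^+)-\frac{\gamma s\|z^+-z\|^2}{4\rho^2}-\frac{\kappa^2s}4\mathbf 1\{\gamma<1\}.\tag{9}$$

**(b) The objective.** Use convexity at $y^+$ and at $x$, together with $y^+-x=\tau(z^+-z)$. For every $u\in\mathcal K$,

$$\begin{aligned}f(y^+)-f(u)&\le\nabla f(y^+)\cdot(y^+-x)+(g-\xi)\cdot(x-u)\\&\le\tau\chi+g\cdot(y^+-u)+\xi\cdot(u-x).\end{aligned}\tag{10}$$

Take $u=y$, and note that $A(y^+-y)=a(z^+-y^+)$ and $A(y-x)=a(x-z)$. With Jensen's inequality for $y'$, we get

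$$\begin{aligned}A'\delta(y')-A\delta(y)&\le\gamma A\big(\delta(y^+)-\delta(y)\big)+\tfrac{\gamma a}2\delta(y^+)\\&\le\gamma\big(A\tau\chi+a\,g\cdot(z^+-y^+)+a\,\xi\cdot(x-z)\big)+\tfrac{\gamma a}2\delta(y^+).\end{aligned}\tag{11}$$

Taking $u=x^*$ in (10) gives $g\cdot(x^*-y^+)\le-\delta(y^+)+\tau\chi+\xi\cdot(x^*-x)$. Since $\frac12\le\varphi'\le\frac32$,

$$s\varphi\Big(\frac{\gamma a}sg\cdot(x^*-y^+)\Big)\le-\tfrac{\gamma a}2\delta(y^+)+\tfrac32\gamma a\tau\chi+\gamma a\,\xi\cdot(x^*-x)+s\psi(e/s).\tag{12}$$

Combine (9), (11) and (12), and use $(A+\frac32a)\tau\le\frac32a$. This gives

$$\Phi'-\Phi\le\omega+\gamma\zeta_0+s\psi(e/s)-\frac{\kappa^2s}4\mathbf 1\{\gamma<1\},\qquad\zeta_0:=\tfrac32a(\chi-\hat\chi)+a\,\xi\cdot(x^*-z).\tag{13}$$

**(c) The noise.** Jensen's inequality, conditionally on $g$, gives $\mathbb E\hat\chi\ge\chi$. The point $z$ is fixed before the step. Hence $\mathbb E\zeta_0\le0$. Moreover, $|\zeta_0|\le\frac32e$.

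For all $t\ge0$,

$$\tfrac32t\le\frac{\kappa^2}8+(C_1-1)\psi(t).\tag{14}$$

For $t\le\frac14$ this follows from the AM–GM inequality and $C_1-1\ge9/(2\kappa^2)$. For $t>\frac14$ it follows from $\psi(t)\ge t/4$.

Define

$$\zeta=\zeta_0+C_1s\big(\psi(e/s)-\psi(\hat e/s)\big).$$

In (13), use $\gamma\zeta_0\le\zeta_0+\frac32e\,\mathbf 1\{\gamma<1\}$, then (14) with $t=e/s$, and finally $\psi(\hat e/s)\le\hat e^2/s^2$. This proves (7). Inequality (8) follows from $\zeta_0\ge-\frac32e$, (14) and $s\psi(\hat e/s)\le\hat e/2$.

Conditionally on $g$ and $g^+$, the repeated queries are unbiased, so $\mathbb E\hat e\ge e$. Since $\psi$ is convex and increasing on $[0,\infty)$, it follows that $\mathbb E\psi(\hat e/s)\ge\psi(e/s)$. Thus $\mathbb E\zeta\le0$.

Finally, $|\zeta|\le\frac32e+\frac{C_1}2(e+\hat e)$, while $\mathbb Ee^2\le4a^2\sigma_{\mathcal K}^2$ and $\mathbb E\hat e^2\le16a^2\sigma_{\mathcal K}^2$. This bounds $\mathbb E\zeta^2$. ∎

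### A.1 Proof of Lemma A.2

We first show that, for all real $t$,

$$e^{-\varphi(t)}\le1-t-t^2/2+4|t|^3e^{|t|}.\tag{15}$$

For $|t|\le\frac14$ we have $\varphi(t)=t+t^2$ and $|\varphi(t)|\le\frac54|t|$. Taylor's theorem gives

$$e^{-\varphi}\le1-\varphi+\tfrac12\varphi^2+\tfrac16|\varphi|^3e^{|\varphi|}\le1-t-t^2/2+2|t|^3.$$

For $|t|>\frac14$ we have $e^{-\varphi(t)}\le e^{-t}\le1-t+\frac12t^2e^{|t|}$, and (15) follows from $t^2\le4|t|^3$.

A log-concave variable $Y_0$ with mean $0$ and variance $1$ satisfies $\Pr(|Y_0|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Lemma 5.7). Let $v^2=\mathbb EY^2$. The absolute mean and the standard deviation of $Y$ are both at most $v$, so $\Pr(|Y|>tv)\le e^{2-t}$. Integrating this tail bound,

$$\mathbb E|Y|^3e^{|Y|}\le v^3\int_0^\infty(3t^2+vt^3)e^{2-(1-v)t}\,dt=\frac{6e^2v^3}{(1-v)^4}\le45v^3 .$$

By (15) and $v\le10^{-3}$,

$$\mathbb Ee^{-\varphi(Y)}\le1-\mathbb EY-v^2/2+180v^3\le1-\mathbb EY-v^2/4.$$

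The lemma follows from $\log(1+t)\le t$. ∎

## Appendix B. Proof of Lemma 4.1

A run has at most $2n$ steps, each with $a\le n$. Let $\zeta_t$ be the variable of Lemma A.1 at step $t$. Define

$$Z=\max_{t\ge0}\sum_{t'\le t}\zeta_{t'},\qquad V=n^2\sum_t\big(\|\xi_t\|+\|\xi_t^+\|\big)^2,$$

and let $\bar W$ be the final value of $W$. The partial sums of the $\zeta_t$ are at most those of their centered versions. So Doob's $L^2$ inequality and the moment bounds give

$$\mathbb EZ\lesssim\sigma_{\mathcal K}n^{3/2},\qquad\mathbb E\bar W^2\le32\sigma_{\mathcal K}^2n^3,\qquad\mathbb EV\le8\sigma^2n^3.\tag{16}$$

The accepted undamped steps have weights $1,2,\dots$, so at all times

$$A\ge a(a-1)/4\qquad\text{and}\qquad\tau\le4/a.\tag{17}$$

**Successful runs.** Consider any moment between two steps. Let $b_1,\dots,b_h=b$ be the values of $b$ in the epochs opened so far. Each is at least twice the previous one, so their sum is at most $2b$.

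In epoch $l$, use the distribution $Q$ that Definition 2.2 gives for $x^*$ and the epoch's value of $k$. The term $s\,\mathrm{KL}$ starts at most at $b_l$ and stays nonnegative. By lines 2 and 3 of Algorithm 2, the accepted steps of the epoch satisfy $\sum\omega\le b_l$ and $\sum\hat e^2/s\le b_l$. The discarded step that closes the epoch, if there is one, has $s\le b_l$. It also has $\hat e\le W\le b_{l+1}$, by line 3.

Sum (7) over the accepted steps and (8) over the discarded ones. If the current epoch has $M$ accepted damped steps, we obtain

$$A\delta(y)+\frac{\kappa^2s}8M\le\Big(3+\frac32C_1\Big)\sum_{l\le h}b_l+Z\le4C_1b+Z.\tag{18}$$

On success $A\ge n^2/4$ by (17), which proves part (a).

**Failed runs.** A failed run has $2n$ steps, and fewer than $n$ of them are accepted and undamped. An epoch contains at most $C_2k_J+1\le n/m$ steps of the other kinds. So there are more than $m$ epochs, and at least $m$ moves. This proves part (b).

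**When Up moves occur.** For a level $j$, let

$$\Lambda_j=LR_{k_j}^{1+\nu}n^{(3-3\nu)/2},\qquad H_j=48\Lambda_j+3R_{k_j}\sqrt V .$$

We claim that an Up move from level $j$ requires $b<H_j$. Suppose instead that $b\ge H_j$, and write $R=R_{k_j}$. For a step of the epoch, let $\lambda=\|z^+-z\|$ and $\upsilon=\|\xi\|+\|\xi^+\|$. Hölder smoothness and (17) give

$$\tfrac32a\hat\chi\le\tfrac32a\big(L\tau^\nu\lambda^{1+\nu}+\upsilon\lambda\big)\le6Ln^{1-\nu}\lambda^{1+\nu}+\tfrac32n\upsilon\lambda .$$

Using $t^{1+\nu}\le1+t^2$ for the first term and the AM–GM inequality for the second,

$$6Ln^{1-\nu}\lambda^{1+\nu}=\frac{6\Lambda_j}n\Big(\frac{\sqrt n\lambda}R\Big)^{1+\nu}\le\frac{6\Lambda_j}n+\frac{b\lambda^2}{8R^2},\qquad\tfrac32n\upsilon\lambda\le\frac{9n^2\upsilon^2R^2}{2b}+\frac{b\lambda^2}{8R^2}.$$

Since $s/(4\rho^2)=b/(4R^2)$, the terms in $\lambda^2$ cancel in $\omega$. Over the epoch, therefore,

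$$\sum\omega\le12\Lambda_j+\frac{9R^2V}{2b}\le\frac b4+\frac b2<b .$$

So no Up move occurs, which proves the claim.

**When Down moves occur.** Let $S_j=\sqrt{k_j}(\bar W+Z)$. We claim that a Down move from level $j$ requires $b\le S_j$. For a move in line 3 this is immediate. For a move in line 2, the epoch had $M=C_2k$ accepted damped steps before the current step. Then (18) gives $5C_1b\le4C_1b+Z$, so $b\le Z$.

**The walk.** By the construction of the levels, $H_{j+1}\le H_j/2$ and $S_{j-1}\le S_j/2$. Consider the quantity $b\,2^{|j-i|}$, which any move multiplies by at most $4$.

- An Up move from $j<i$, or a Down move from $j>i$, doubles $b$ and reduces $|j-i|$ by one. The quantity is unchanged.
- Before an Up move from $j\ge i$, the quantity is at most $H_j2^{j-i}\le H_i$.
- Before a Down move from $j\le i$, it is at most $S_j2^{i-j}\le S_i$.

So the quantity never exceeds the larger of its initial value and $4(H_i+S_i)$. This proves part (c) with $E=4(H_i+S_i)/n^2$. By (16), $\mathbb EE\lesssim B(n,k_i)$. ∎

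## Appendix C. Proof of Lemma 2.1

**(a)** Take $P_k=N(x_0,\frac{D^2}kI)$ and $Q=N(u,\frac{D^2}kI)$. Then $\mathrm{KL}(Q\|P_k)\le k/2$.

In the other parts, use this choice whenever the minimum defining $R_k$ equals $D$. The two monotonicity conditions are immediate in each part.

**(b)** Center the ball at the origin. Since $D\le2r$, we have $R_1=D$. Let $\lambda=rk^{-1/p}$ and $P_k(x)\propto\exp(-\|x\|_1/\lambda)$. Let $Q$ be the translate of $P_k$ by $u$. Its covariance is $2\lambda^2I\preceq(R_k^2/k)I$. With $t_i=|u_i|/\lambda$,

$$\mathrm{KL}(Q\|P_k)=\sum_i(t_i+e^{-t_i}-1)\le\sum_i\min\{t_i,t_i^2\}\le\sum_it_i^p\le k .$$

**(c)** The endpoints of a diameter show that $w\ge D/\sqrt{2\pi}$, so $R_1=D$. Let $\rho=w/k$, and take

$$Q=N(u,\rho^2I),\qquad P_k(x)\propto\exp\big(-\operatorname{dist}(x,\mathcal K)^2/(2\rho^2)\big).$$

Since $\operatorname{dist}(x,\mathcal K)\le\|x-u\|$, the density ratio $Q/P_k$ is at most

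$$(2\pi\rho^2)^{-d/2}\int e^{-\operatorname{dist}(x,\mathcal K)^2/(2\rho^2)}dx=\mathbb E\exp\max_{v\in\mathcal K}\Big(\frac{\theta\cdot v}\rho-\frac{\|v\|^2}{2\rho^2}\Big).$$

Vitale (1996) proved that every bounded centered Gaussian process satisfies

$$\mathbb E\exp\sup_v\big(X_v-\tfrac12\mathbb EX_v^2\big)\le\exp\mathbb E\sup_vX_v.$$

Hence $\mathrm{KL}(Q\|P_k)\le w/\rho=k$.

**(d)** Choose coordinates in which the ellipsoid is $\sum_iu_i^2i^{2\alpha}\le r^2$. Let $C=C_\alpha\ge2$, so that $R_1=D$, and let $\rho^2=C^2r^2k^{-2\alpha-1}$. Put $v_i=r^2i^{-2\alpha}/k$ for $i\le k$ and $v_i=0$ for $i>k$. Take $P_k=N(0,\operatorname{diag}(\rho^2+v_i))$ and $Q=N(u,\rho^2I)$. For every $i$ we have $\rho^2+v_i\ge r^2i^{-2\alpha}/k$. Therefore

$$\mathrm{KL}(Q\|P_k)\le\frac12\sum_i\frac{u_i^2}{\rho^2+v_i}+\frac12\sum_{i}\log\Big(1+\frac{v_i}{\rho^2}\Big)\le\frac k2+\frac k2\int_0^1\log\Big(1+\frac{t^{-2\alpha}}{C^2}\Big)dt .$$

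By dominated convergence, the integral is at most $1$ once $C$ is large enough in terms of $\alpha$. ∎

## Appendix D. Proof of Proposition 3.2

Let $m=T+1$, treat the output as query number $m$, and put $\theta=\Delta/(2m)$. At query $x_t$, choose an unused coordinate $i_t\le m$ that maximizes $|x_{t,i}|$. Let $s_t\in\{\pm1\}$ be the sign of that entry. Define

$$F_t(x)=\max\Big\{-\Delta,\ \max_{l\le t}\big(s_lx_{i_l}-l\theta\big)\Big\},\qquad\tilde F_t(x)=\min_u\Big\{F_t(u)+\frac{\|u-x\|^2}{2\lambda}\Big\},\qquad\lambda=\frac\theta4 .$$

Answer the query according to $\frac12L\lambda^\nu\tilde F_t$.

At $x_t$, every later affine piece lies at least $\theta$ below piece $t$. So $F_m=F_t$ within distance $\theta/2$ of $x_t$. These functions are $1$-Lipschitz, so the minimum defining $\tilde F_t(x)$ or $\tilde F_m(x)$ is attained within distance $\lambda$ of $x$. Hence $\tilde F_m=\tilde F_t$ near $x_t$, and all answers are consistent with $f=\frac12L\lambda^\nu\tilde F_m$.

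The gradient of $\tilde F_m$ has norm at most $1$ and is $1/\lambda$-Lipschitz, so $f$ is $(L,\nu)$-smooth. Also $F_m-\lambda/2\le\tilde F_m\le F_m$ and $\tilde F_m\ge-\Delta$. The value $-\Delta$ is attained at the vertex of the cube with coordinates $x_{i_l}=-s_l\Delta$. At the output,

$$\tilde F_m(x_m)\ge-m\theta-\lambda/2\ge-3\Delta/4.$$

The error is therefore at least $L\lambda^\nu\Delta/8\ge L\Delta^{1+\nu}/(64m^\nu)$. ∎
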